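\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.2in,9in}]{geometry}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}

\begin{document}
\title{\bf The high values of a stationary absolutely regular sequence form a rearranged regenerative process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X_n\}$ be a stationary ergodic real sequence whose absolute regularity coefficient satisfies $\beta(m)<1$ for some $m$, and let $M_n^{(q)}$ be the $q$-th largest of $X_1,\ldots,X_n$. We couple $\{X_n\}$ with a process $\{\tilde X_n\}$ made of i.i.d.\ cycles of finite mean length so that, almost surely, for some random $c>0$, every $\varepsilon\in(0,1)$ and all large $n$,
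\[
\tilde M^{(q)}_{\lfloor(1-\varepsilon)n\rfloor}\leqslant M_n^{(q)}\leqslant \tilde M^{(q)}_{\lfloor(1+\varepsilon)n\rfloor},\qquad 1\leqslant q\leqslant cn.
\]
No mixing rate, tail condition or restriction on clustering is needed. The result follows from a structure theorem: a stationary ergodic sequence with $\beta(1)<1$ is, up to finitely many terms, a permutation of a regenerative process which moves the $n$-th term by $o(n)$. Strong mixing, even at an exponential rate, does not suffice.
\end{abstract}

\section{Introduction}

For a real sequence $\{X_n\}$, let $M_n^{(q)}$ be the $q$-th largest of $X_1,\ldots,X_n$, with $M_n^{(q)}:=-\infty$ if $q>n$. We call a process $\{\tilde X_n:n\geqslant1\}$ \emph{regenerative} if it is a concatenation of i.i.d.\ nonempty finite words, its \emph{cycles}, whose mean length $\mu$ is finite. Its order statistics are denoted by $\tilde M_n^{(q)}$, and $\zeta$ is the maximum over a cycle. The following description of their laws is due to Rootz\'en \cite{RO} for $q=1$ and to Soja-Kukie\l a \cite{SK} for $q\geqslant2$.

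\begin{thm}\label{OLD}
Let $\{\tilde X_n\}$ be regenerative and put $G(x):=\P(\zeta\leqslant x)^{1/\mu}$. Let $\gamma_{q,k}(x)$ be the probability that $k$ independent cycles, each conditioned on $\zeta>x$, contain fewer than $q$ values above $x$ in total. Then, for every $q\geqslant1$,
\begin{equation}\label{FORMULA}
\sup_{x}\Big|\P\big(\tilde M_n^{(q)}\leqslant x\big)-G(x)^n\sum_{k=0}^{q-1}\frac{(-\log G(x)^n)^k}{k!}\gamma_{q,k}(x)\Big|\to0,\quad\text{as}\quad n\to\infty.
\end{equation}
\end{thm}

The cluster size distribution need not converge here. The proof rests on a pathwise fact: the first $n$ observations are squeezed between about $(1-\varepsilon)n/\mu$ and $(1+\varepsilon)n/\mu$ independent cycles. We ask how far this fact extends to sequences that do not regenerate.

For a stationary sequence $\{X_n:n\in\mathbb{Z}\}$, let $\beta(m)\in[0,1]$ be the total variation distance between the joint law of $(X_n)_{n\leqslant0}$ and $(X_n)_{n\geqslant m}$ and the product of their laws. The sequence is \emph{absolutely regular} if $\beta(m)\to0$, and it is then ergodic. The condition $\beta(1)<1$ says only that the joint law of the past and the future is not singular with respect to the product law.

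Comparisons of mixing sequences with simpler models are mostly distributional. They include the phantom distribution functions of O'Brien \cite{OB}, which exist for all strongly mixing sequences with continuous marginals (Doukhan, Jakubowski and Lang \cite{DJL}), the limit laws of Hsing \cite{HS}, and the $(r-1)$-dependent representations of the first $r$ order statistics of Jakubowski \cite{JA}. Convergence of clusters under regular variation is treated by Basrak, Planini\'c and Soulier \cite{BPS}. The closest almost sure result that we know is that of Haiman and Puri \cite{HP}. Under conditions on the covariances, they identify a fixed number of upper order statistics of a Gaussian sequence with those of an i.i.d.\ sequence. Such an identification cannot hold in general, because of clustering. Dedecker, Merlev\`ede and Rio \cite{DMR} give Borel--Cantelli criteria for shrinking targets, under mixing rates or for irreducible Markov chains.

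We show that the regenerative model is universal. Above a fixed level, the values of a stationary ergodic sequence with $\beta(m)<1$ for some $m$ are exactly the values of a regenerative process, in slightly different order and with finitely many exceptions. Section~\ref{RESULTS} contains the structure theorem (Theorem~\ref{MAIN}) and the almost sure approximation of all upper order statistics (Theorem~\ref{ORDER}). Corollary~\ref{COR} extends \eqref{FORMULA} to this class and gives a necessary and sufficient upper class test for every fixed rank. Section~\ref{EXAMPLES} contains applications and two counterexamples.

The main construction is a hierarchy of cuts, at each stage of which we forget the order inside the blocks. Forgetting contracts the dependence created at smaller scales, and a supermartingale shows that the newly created dependence is square summable over the scales. This replaces a mixing rate. We also use two known tools: shift-coupling \cite{AT}, and the soft local times of Popov and Teixeira \cite{PT}. The latter were applied in \cite{BGP} to compare local times of Markov chains and of i.i.d.\ sequences.

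\section{Results}\label{RESULTS}

For sequences $x=(x_n)_{n\geqslant1}$ and $y=(y_n)_{n\geqslant1}$, write $x\sim y$ if there is a bijection $\pi$ between two cofinite subsets of $\mathbb{N}_+$ such that
\[
y_{\pi(n)}=x_n\qquad\text{and}\qquad \pi(n)/n\to1.
\]
This is an equivalence relation, and it is not affected by deleting finitely many terms.

\begin{thm}\label{MAIN}
Let $\{W_n:n\in\mathbb{Z}\}$ be a stationary ergodic sequence in a standard Borel space $E$, with $\beta(1)<1$. Then, on an extension of the probability space, there is a regenerative process $\{\tilde W_n\}$ such that $(W_n)_{n\geqslant1}\sim(\tilde W_n)_{n\geqslant1}$ almost surely.
\end{thm}

\begin{proof}
Let $\M$ be the space of nonempty finite multisets in $E$, with addition as counting measures. The \emph{content} $\bar y\in\M$ of a word $y$ is the multiset of its terms. The same notation applies to words whose letters are themselves words. If $\kappa$ is a law on words, $\bar\kappa$ is the law of the content. We write $\Sigma$ for the sum of a tuple of multisets, $\Sigma_*$ for the image of a measure under $\Sigma$, and $*$ for convolution on $\M$.

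Let $h(\alpha,\alpha'):=\|\sqrt{d\alpha}-\sqrt{d\alpha'}\|_2$ be the Hellinger distance. Its square is at most twice the total variation distance. It does not increase under measurable maps, and it is unchanged when the same kernel is attached to both laws. For a probability density $0\leqslant f\leqslant4$,
\begin{equation}\label{HL2}
h(f\alpha,\alpha)\leqslant\|f-1\|_{L^2(\alpha)}\leqslant3h(f\alpha,\alpha).
\end{equation}
For two sequences of laws, write $\alpha_j\approx\alpha_j'$ if $\sum_jh(\alpha_j,\alpha'_j)^2<\infty$. The symbol $e_j$ stands for a square summable sequence, which may change from one occurrence to the next. Throughout, $R:=2^{12}$, and $C$ denotes absolute constants.

\step{Step 1. A hierarchy of cuts.}
We work on $E^{\mathbb{Z}}$, regarded as the product of the past $(n\leqslant0)$ and the future $(n\geqslant1)$. Let $Q_0$ be the product of the two marginals of $\P$. Put $\varepsilon:=R^{-3}/10$ and $\eta:=\varepsilon^3/3$.

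On each factor take a refining, generating sequence of finite partitions, each depending on finitely many coordinates. By martingale convergence, on the cells shrinking to $Q_0$-almost any point, the density of the absolutely continuous part of $\P$ becomes constant in mean, and the singular part becomes negligible. Since $\beta(1)<1$, this density is positive on a set of positive measure. Hence there is a product cell $S_1$, depending on $W_{1-d},\ldots,W_d$ for some $d$, such that
\[
P_1:=\P(\,\cdot\,|\,S_1)\qquad\text{and}\qquad Q:=Q_0(\,\cdot\,|\,S_1)
\]
differ by at most $\eta$ on every event. Note that $Q$ is a product measure.

We define recursively sequences $(Y_n^{(j)})_{n\in\mathbb{Z}}$ of \emph{words of level $j$}, and sets $T_j$ of pairs of such words. Let $Y^{(0)}_n:=(W_{(n-1)d+1},\ldots,W_{nd})$, and define $T_0$ by $S_1=\{(Y_0^{(0)},Y_1^{(0)})\in T_0\}$. Given $Y^{(j)}$ and $T_j$, cut $Y^{(j)}$ after position $0$ and after every position $n\in R\mathbb{Z}$ with $(Y^{(j)}_n,Y^{(j)}_{n+1})\in T_j$. The tuples between consecutive cuts are the words $Y^{(j+1)}_n$, numbered so that $Y_1^{(j+1)}$ begins at the origin. If the cuts run out, the missing words are set equal to a symbol $\partial$. Words with $n\geqslant1$ depend only on the future, and those with $n\leqslant0$ only on the past. Put
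\[
\F_j^+:=\sigma\big(Y_n^{(i)}:i\leqslant j,\ 1\leqslant n\leqslant R^{j-i}\big),\qquad
\F_j^-:=\sigma\big(Y_{1-n}^{(i)}:i\leqslant j,\ 1\leqslant n\leqslant R^{j-i}\big),
\]
and $\F_j:=\F_j^-\vee\F_j^+$. These $\sigma$-fields increase with $j$. Where $Y_1^{(j)}\ne\partial$, this word determines all the variables generating $\F_j^+$, and likewise for $Y_0^{(j)}$ and $\F_j^-$.

It remains to define $T_j$ for $j\geqslant1$. Let $r_j$ be the density of $P_1$ with respect to $Q$ on $\F_j$, taken to be $\infty$ on a $Q$-null set carrying the singular part. Set
\begin{gather*}
A_j:=\{r_i\leqslant1+\varepsilon\text{ for }1\leqslant i\leqslant j\},\qquad
D_j^\pm:=\{\E_Q(r_i1_{A_i}\,|\,\F_i^\pm)\geqslant1-\varepsilon\text{ for }1\leqslant i\leqslant j\},\\
S_{j+1}:=S_1\cap A_j\cap D_j^-\cap D_j^+\in\F_j .
\end{gather*}
Define $T_j$ so that $S_{j+1}$ coincides with $\{(Y_0^{(j)},Y_1^{(j)})\in T_j\}$ wherever both words exist.

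Denote the intersections over $j$ by $A_\infty$, $D^\pm_\infty$ and $S_\infty$. Splitting $A_\infty^c$ according to the first failure, we get $P_1(A_\infty^c)\geqslant(1+\varepsilon)Q(A_\infty^c)$. Hence $P_1(A^c_\infty)\leqslant2\eta/\varepsilon$. The same splitting of $F=(D_\infty^\pm)^c$ gives
\[
Q(F)-\eta-2\eta/\varepsilon\leqslant P_1(A_\infty\cap F)\leqslant(1-\varepsilon)Q(F),
\]
so $Q(F)\leqslant\varepsilon$. In particular $\P(S_\infty)>0$.

Let $P_j:=\P(\,\cdot\,|\,S_j)$. The numbers $p_j:=1-P_j(S_{j+1})$ are summable. Under $P_j$ all words of level $j$ exist and form a stationary sequence. This follows by induction, since $Y^{(j+1)}$ is obtained by inducing the $R$-fold shift of $Y^{(j)}$ on the event $S_{j+1}$. Let $\kappa_j$ be the law of $Y_1^{(j)}$ under $P_j$. By Kac's formula,
\begin{equation}\label{KAC}
\int|z|\,\bar\kappa_j(dz)\leqslant dR^j/\P(S_\infty).
\end{equation}

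On $\F_j$, the measure $P_1(\,\cdot\cap S_{j+1})$ has $Q$-density $\omega_j:=r_j1_{A_j\cap D_j^-\cap D_j^+}\leqslant1+\varepsilon$. Its marginal density $\E_Q(\omega_j\,|\,\F_j^\pm)$ vanishes off $D_j^\pm$. On $D_j^\pm$ it is at least $1-\varepsilon-(1+\varepsilon)\varepsilon\geqslant1-3\varepsilon$. Therefore the law of $(Y_0^{(j)},Y_1^{(j)})$ under $P_{j+1}$ has the form $k_j(a,b)\lambda_j(da)\nu_j(db)$, where $\lambda_j$ and $\nu_j$ are its marginals and
\begin{equation}\label{KBOUND}
0\leqslant k_j\leqslant(1+\varepsilon)(1-3\varepsilon)^{-2}\leqslant1+R^{-3}.
\end{equation}
After a change on null sets, $k_j$ integrates to one in either variable for every value of the other. Put $K_j(a,db):=k_j(a,b)\nu_j(db)$. Since $\sum p_j<\infty$, we have $\lambda_j\approx\kappa_j\approx\nu_j$.

\step{Step 2. The contents are almost independent.}
Let $\Law_j$ denote laws under $P_j$. We omit the superscript of $Y^{(j)}$ inside $\Law_j$. The aim of this step is to prove that
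\begin{align}
\bar\kappa_{j+1}&\approx\bar\kappa_j^{*R},\label{DOUBLE}\\
\Law_j(Y_0,\ldots,Y_{N-1},\bar Y_N)&\approx\Law_j(Y_0,\ldots,Y_{N-1})\otimes\bar\kappa_j\qquad\text{for each fixed }N\geqslant1.\label{INDEP}
\end{align}

The sequence $\omega_j$ is a $Q$-supermartingale, and hence so is $s_j:=\sqrt{\omega_j}\leqslant2$. Thus
\[
\E_Q(s_{j+1}-s_j)^2\leqslant2\E_Q\big[s_j\big(s_j-\E_Q(s_{j+1}\,|\,\F_j)\big)\big]\leqslant4\E_Q(s_j-s_{j+1}),
\]
which is summable. Consequently, for fixed $l$, on $\F_{j+l}$,
\[
P_j\approx P_{j+l+1}=\frac{\omega_{j+l}\,Q}{P_1(S_{j+l+1})}\approx\frac{\omega_j\,Q}{P_1(S_{j+1})} .
\]
Under the last measure, the conditional law of $Y_1^{(j)}$ given the whole past is $K_j(Y_0^{(j)},\cdot)$. Taking $R^l\geqslant N$ and using stationarity, we obtain
\begin{equation}\label{MARKOV}
\Law_j(Y_0,\ldots,Y_N)\approx\Law_j(Y_0,\ldots,Y_{N-1})\otimes K_j(Y_{N-1},\cdot).
\end{equation}
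Put $\delta_j:=h\big(\Law_j(Y_0,\bar Y_1),\kappa_j\otimes\bar\kappa_j\big)$. By \eqref{MARKOV}, the distance between the two sides of \eqref{INDEP} is at most $\delta_j+e_j$. Iterating this bound gives
\begin{equation}\label{ITER}
h\big(\Law_j(Y_0,\bar Y_1,\ldots,\bar Y_N),\kappa_j\otimes\bar\kappa_j^{\otimes N}\big)\leqslant N\delta_j+e_j.
\end{equation}
Outside an event of $P_j$-probability at most $3p_j$, the event $S_{j+1}$ holds and
\begin{equation}\label{TUPLES}
Y_0^{(j+1)}=(Y^{(j)}_{1-R},\ldots,Y^{(j)}_0),\qquad Y_1^{(j+1)}=(Y^{(j)}_1,\ldots,Y^{(j)}_R).
\end{equation}
So both \eqref{DOUBLE} and \eqref{INDEP} follow once we show that $\sum\delta_j^2<\infty$.

Fix $j$ and drop it from $k_j,\lambda_j,\nu_j$. In the following computation, expectations and norms refer to $(b_0,\ldots,b_R)$ with law $\lambda\otimes\nu^{\otimes R}$. Put $s:=\bar b_1+\cdots+\bar b_R$ and
\begin{gather*}
f(b_0,\bar b_1):=\E\big(k(b_0,b_1)-1\,\big|\,b_0,\bar b_1\big),\qquad
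\Psi:=\E\Big(\prod_{i=2}^Rk(b_{i-1},b_i)\,\Big|\,b_1,\bar b_2,\ldots,\bar b_R\Big),\\
F:=\E\big(k(b_0,b_1)\Psi\,\big|\,b_0,s\big),\qquad F_0:=\E(\Psi\,|\,s).
\end{gather*}
Here $F$ is the density of $(b_0,s)$ for the Markov chain with kernel $K_j$ started from $\lambda$, and $F_0$ is the marginal density of $s$. By \eqref{MARKOV} and \eqref{TUPLES},
\[
\delta_{j+1}\leqslant\|\sqrt F-\sqrt{F_0}\|+e_j.
\]
By \eqref{KBOUND}, $1+f$ and $\Psi$ are densities bounded by $4$. So \eqref{HL2}, \eqref{MARKOV} and \eqref{ITER} give
\[
\|f\|\leqslant3\delta_j+e_j,\qquad\|\Psi-1\|\leqslant3R\delta_j+e_j.
\]
Also, by \eqref{KBOUND}, for every $b$,
\begin{equation}\label{COLUMN}
\int(k(a,b)-1)^2\lambda(da)\leqslant R^{-3},\qquad\int|k(a,b)-1|\,\lambda(da)\leqslant2R^{-3}.
\end{equation}
Now write
\[
F-F_0=\E(f\,|\,b_0,s)+\E\big((k(b_0,b_1)-1)(\Psi-1)\,\big|\,b_0,s\big).
\]
By symmetry, $f$ may be replaced in the first term by $R^{-1}\sum_{i=1}^Rf(b_0,\bar b_i)$, whose summands are orthogonal. This is where forgetting the order helps. Bounding the second term by \eqref{COLUMN}, we get
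\[
\|F-F_0\|\leqslant R^{-1/2}\|f\|+R^{-3/2}\|\Psi-1\|\leqslant6R^{-1/2}\delta_j+e_j.
\]
On $\{F_0\geqslant1/2\}$ we use $(\sqrt F-\sqrt{F_0})^2\leqslant2(F-F_0)^2$. The complementary event has probability at most $4\|\Psi-1\|^2$. On it we use $(\sqrt F-\sqrt{F_0})^2\leqslant|F-F_0|$, together with $\int|F-F_0|\,\lambda(db_0)\leqslant2R^{-3}F_0$, which follows from \eqref{COLUMN}. Altogether,
\[
\delta_{j+1}\leqslant\sqrt2\,\|F-F_0\|+2R^{-3/2}\|\Psi-1\|+e_j\leqslant16R^{-1/2}\delta_j+e_j=\tfrac14\delta_j+e_j .
\]
Hence $\sum\delta_j^2<\infty$.

\step{Step 3. An exact recursion.}
We claim that, for all large $j$, there are laws $\rho_j,\phi_j$ on $\M$, laws $\tau_j$ on $\M^R$, and summable numbers $f_j\in(0,1)$ such that
\begin{equation}\label{EXACT}
\rho_{j+1}=(1-f_j)\,\Sigma_*\tau_j+f_j\phi_j
\end{equation}
and the following hold.
\begin{enumerate}
\item[(i)] $\rho_j\leqslant3\bar\kappa_j$, $\ \rho_j\approx\bar\kappa_j$ and $\tau_j\approx\rho_j^{\otimes R}$.
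\item[(ii)] $\rho_j$ is the average of the $R$ marginals of $\tau_j$.
\item[(iii)] Under $\tau_j$, the conditional law of each coordinate given the preceding ones is at most $48R^2\rho_j$.
\end{enumerate}

We first describe one downward step. Let $\alpha,\rho'$ be laws on $\M$ with $h(\rho',\alpha^{*R})\leqslant t\leqslant10^{-3}$. Norms and integrals now refer to $\alpha^{\otimes R}$. For a function $v$ on $\M^R$, let $v^{[i]}$ be its integral over the last $R-i$ variables.

Let $v_0(z)$ be the minimum of $2$ and the density of the absolutely continuous part of $\rho'$ with respect to $\alpha^{*R}$, evaluated at $\Sigma z$. Then $\|v_0-1\|\leqslant3t$. Since $(x-2)_+\leqslant2(\sqrt x-1)^2$, we also have $\int v_0\geqslant1-2t^2$. Symmetry and Bessel's inequality give $\|v_0^{[1]}-\int v_0\|\leqslant3t/\sqrt R$. So $U:=\{v_0^{[1]}<3/4\}$ satisfies $\alpha(U)\leqslant225t^2/R$. Let $v_1$ be $v_0$ set to zero wherever some coordinate lies in $U$. Then $\|v_1-1\|^2\leqslant234t^2$, and $v_1^{[1]}\geqslant1/2$ off $U$.

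Next, for $i=R-1,\ldots,1$ in turn, set the current function to zero wherever its marginal of index $i$ is less than $1/(4R)$. Call the result $v_2$. The operation at $i$ lowers marginals of index at most $i$ by at most $1/(4R)$. It either preserves or annihilates each value of a marginal of larger index. Thus, for $1\leqslant i<R$, every value of $v_2^{[i]}$ is zero or at least $1/(4R)$, and $v_2^{[1]}\geqslant1/4$ off $U$. Moreover, $v_2=v_1$ outside $\{\min_{i<R}v_1^{[i]}<1/4\}$. By Doob's inequality this set has measure at most $(16/9)\|v_1-1\|^2\leqslant416t^2$. It follows that
\[
\|v_2-1\|^2\leqslant650t^2,\qquad\int v_2\geqslant1-1300t^2.
\]
Put $g:=v_2/\int v_2$, and let $u$ be the average of its $R$ one-dimensional marginals. Then $u\geqslant1/(4R)$ off $U$, and
\begin{equation}\label{PROPS}
\begin{gathered}
0\leqslant g\leqslant3,\qquad\|g-1\|\leqslant26t,\qquad
\rho'\geqslant(1-1300t^2)\,\Sigma_*(g\alpha^{\otimes R}),\\
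g^{[i]}(z_1,\ldots,z_i)\leqslant48R^2\,g^{[i-1]}(z_1,\ldots,z_{i-1})\,u(z_i),\qquad1\leqslant i\leqslant R.
\end{gathered}
\end{equation}
By Bessel's inequality again, $h(u\alpha,\alpha)\leqslant\|u-1\|\leqslant26t/\sqrt R\leqslant t/2$.

By \eqref{DOUBLE}, we can choose a positive square summable sequence $t_j$ with
\[
t_j=2^{-j}+h(\bar\kappa_{j+1},\bar\kappa_j^{*R})+t_{j+1}/2.
\]
Start from $\rho_J=\bar\kappa_J$. For $j=J-1,J-2,\ldots$, as long as $t_j\leqslant10^{-3}$, apply the downward step with $\alpha=\bar\kappa_j$, $\rho'=\rho_{j+1}$ and $t=t_j$, and put $\rho_j:=u\bar\kappa_j$. The choice of $t_j$ ensures that the hypothesis of the step holds each time.

Now let $J\to\infty$ along a subsequence for which the density $g$ at each level converges weakly in $L^2$. Marginals, and products of functions of disjoint sets of variables, then converge weakly as well. So \eqref{PROPS} holds for the limits $g_j$. Taking $\tau_j:=g_j\bar\kappa_j^{\otimes R}$ and $f_j:=1300t_j^2$, and defining $\rho_j$ by (ii) and $\phi_j$ by \eqref{EXACT}, proves the claim.

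\step{Step 4. Rearranging tuples into an i.i.d.\ sequence.}
Let $\tau,\rho$ satisfy (ii) and (iii), and put $t:=h(\tau,\rho^{\otimes R})$. Let $Z_1,Z_2,\ldots$ be the concatenation of independent tuples with law $\tau$. We construct an i.i.d.\ sequence $Z'$ with law $\rho$ and a permutation $\sigma$ of $\mathbb{N}_+$ such that $Z'_{\sigma(n)}=Z_n$ and
\begin{equation}\label{PERM}
\sup_n\frac{|\sigma(n)-n|}{n^{3/4}}<\infty\ \text{ a.s.},\qquad
\P\Big(\sup_n\frac{|\sigma(n)-n|}{n^{3/4}}>C\Big)\leqslant Ct^2.
\end{equation}

In this step, $g_n$ denotes the conditional density of $Z_n$ given $Z_1,\ldots,Z_{n-1}$, with respect to $\rho$. It depends only on the earlier coordinates of the same tuple. We have $g_n\leqslant48R^2$ and $\E\int(\sqrt{g_n}-1)^2d\rho\leqslant4t^2$, so
\begin{equation}\label{G8}
\E\int(g_n-1)^8d\rho\leqslant Ct^2.
\end{equation}

We use the soft local time construction \cite[Section 4]{PT}. Take a Poisson process on $\M\times(0,\infty)$ with intensity $\rho\otimes\mathrm{Leb}$. Choose $\xi_n>0$ successively as the smallest number for which the graph of $\sum_{i\leqslant n}\xi_ig_i$ reaches a new point, and call this point $(Z_n,H_n)$. Then $Z$ has the prescribed law, the $\xi_n$ are i.i.d.\ standard exponential and independent of $Z$, and the unused points form a Poisson process above the current graph. By (ii), $\sum_{i=1}^R\E g_i(z)=R$ for $\rho$-almost every $z$. Hence the graph tends to infinity almost everywhere, and every point is eventually used. Let $Z'$ list the marks in order of height, and let $\sigma(n)$ be the rank of $H_n$.

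Write $H_n=\Gamma_n+\Delta_n$, where
\[
\Gamma_n:=\sum_{i\leqslant n}\xi_i,\qquad\Delta_n:=\sum_{i\leqslant n}\xi_i\,(g_i(Z_n)-1).
\]
The variable $Z_n$ is independent of the earlier tuples and of $\xi$. Given $Z_n$, the contributions of these tuples to $\Delta_n$ are i.i.d.\ and centred, by (ii). At most $R$ terms remain. As the conditional law of $Z_n$ given its past is at most $48R^2\rho$, the Marcinkiewicz--Zygmund inequality and \eqref{G8} give $\E\Delta_n^8\leqslant Ct^2n^4$.

For real $a_i$ we have $\|\sum a_i\xi_i\|_{16}\leqslant|\sum a_i|+C(\sum a_i^2)^{1/2}\leqslant C\|\sum a_i\xi_i\|_2$. Also $\E(\Gamma_n-\Gamma_{n-k})^{-16}\leqslant Ck^{-16}$ for $k\geqslant20$. Applying the Cauchy--Schwarz inequality conditionally on $Z$, we obtain, for $20\leqslant k<n$,
\[
\P(H_n<H_{n-k})\leqslant\E\frac{(|\Delta_n|+|\Delta_{n-k}|)^8}{(\Gamma_n-\Gamma_{n-k})^8}\leqslant Ct^2n^4k^{-8}.
\]
The sum of these bounds over all $n$ and all $k\geqslant20n^{3/4}$ is at most $Ct^2$. Since $|\sigma(n)-n|$ is bounded by the number of inversions involving $n$, \eqref{PERM} follows.

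\step{Step 5. Comparison with independent blocks.}
By (i), relation \eqref{INDEP} remains true with $\rho_j$ in place of $\bar\kappa_j$. Let $h_{j,N}$ be the resulting Hellinger distance. Choose positive integers $N_j$, nondecreasing and tending to infinity so slowly that
\begin{equation}\label{SLOW}
\sum_j\Big(\sum_{n\leqslant RN_{j+1}}h_{j,n}^2+N_{j+1}p_j+N_{j+1}^2f_j\Big)<\infty .
\end{equation}
For a large $j_0$, order the set
\[
I:=\{(j,n):j\geqslant j_0,\ N_j<n\leqslant RN_{j+1}\}
\]
lexicographically, and put $\rho^I:=\bigotimes_{(j,n)\in I}\rho_j$. We show that, for a suitable $j_0$, there is an event $\Omega_0$ with $\P(\Omega_0)>0$ such that:
\begin{enumerate}
\item[(a)] on $\Omega_0$ the words $Y_n^{(j)}$, $(j,n)\in I$, are consecutive and cover all but finitely many terms of $(W_n)_{n\geqslant1}$;
\item[(b)] the law of $(\bar Y_n^{(j)})_{(j,n)\in I}$ under $\P(\,\cdot\,|\,\Omega_0)$ is absolutely continuous with respect to $\rho^I$.
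\end{enumerate}

Under $P_j$, the probability that one of the first $N_{j+1}$ words of level $j+1$ has more than $R$ letters is at most $N_{j+1}p_j$. By \eqref{SLOW}, almost surely on $S_\infty$, property (a) holds for all large $j_0$.

Before the index $(j,n)$, reveal $\F_j$, the words $Y^{(j)}_k$ with $1\leqslant k<n$, and the words $Y_k^{(i)}$ with $i<j$ and $1\leqslant k\leqslant RN_{i+1}$. This defines a filtration along $I$, in which each $\bar Y_n^{(j)}$ is known before the next index. The event $S_j$ is known before $(j,n)$, and on $S_j$ the revealed information is exactly $Y_0^{(j)},\ldots,Y_{n-1}^{(j)}$. Let $\eta_{j,n}$ be the Hellinger distance between $\rho_j$ and the conditional law of $\bar Y_n^{(j)}$ given this information. Then $\E(1_{S_j}\eta_{j,n}^2)=\P(S_j)h_{j,n}^2$. So $\sum\eta_{j,n}^2<\infty$ almost surely on $S_\infty$.

The rest is Kakutani's argument in conditional form. Let $\ell_{j,n}$ be the density of the absolutely continuous part of $\rho_j$ with respect to this conditional law, evaluated at $\bar Y_n^{(j)}$. Conditionally, $1-\sqrt{\ell_{j,n}}$ has mean $\eta_{j,n}^2/2$ and second moment at most $\eta_{j,n}^2$. By martingale convergence, both $\sum(1-\sqrt{\ell_{j,n}})$ and $\sum(1-\sqrt{\ell_{j,n}})^2$ converge almost surely on $S_\infty$. Thus there $\Lambda:=\prod_{I}\ell_{j,n}>0$ for all large $j_0$.

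Fix $j_0$ so large that the event $\Omega_0$ on which $S_\infty$, (a) and $\Lambda>0$ all hold has positive probability, and that $f_j(N_{j+1}+1)<1$ for $j\geqslant j_0$. Successive conditioning and Fatou's lemma give
\[
\E\big(\Lambda\,;\,(\bar Y_n^{(j)})_I\in B\big)\leqslant\rho^I(B)
\]
for cylinder sets $B$, and hence for all measurable $B$. This proves (b).

\step{Step 6. Building the independent blocks from cycles.}
For each $j\geqslant j_0$ we construct an i.i.d.\ sequence of \emph{blocks} $(B_{j,n})_{n>N_j}$ with law $\rho_j$. Start with such a sequence at level $j_0$. Given level $j$, \emph{keep} the blocks with $n\leqslant RN_{j+1}$. Use the others as the sequence $Z'$ of Step~4 for $(\tau_j,\rho_j)$, and draw $(Z,\sigma)$ from its conditional law given $Z'$. Independently, call each index $n>N_{j+1}$ \emph{new} with probability $f_j$. At a new index, let $B_{j+1,n}$ be a fresh block with law $\phi_j$. Fill the other indices, in order, with the sums of the consecutive $R$-tuples of $Z$.

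By \eqref{EXACT}, level $j+1$ is i.i.d.\ with law $\rho_{j+1}$. It is independent of all blocks kept so far. So the kept blocks $(B_{j,n})_{(j,n)\in I}$ have law $\rho^I$. Call the blocks of level $j_0$ and all new blocks \emph{primitive}.

Let $b_j(k)$ be the number of new indices among the first $k$ indices of level $j+1$. The eighth moment bound gives
\[
\sum_k\P\big(|b_j(k)-f_jk|>k^{3/4}\big)\leqslant Cf_j.
\]
Combine this with \eqref{PERM}, (i), \eqref{SLOW} and the Borel--Cantelli lemma. There is an almost surely finite $\Theta$, not depending on $j$, such that $|b_j(k)-f_jk|\leqslant\Theta k^{3/4}$ for all $k$, and
\begin{equation}\label{INDEX}
|n-R(1-f_j)n'|\leqslant\Theta\,(n')^{3/4}\quad\text{whenever $B_{j,n}$ is a summand of $B_{j+1,n'}$.}
\end{equation}
Since $n'>N_{j+1}\to\infty$, we have $n\geqslant2n'$ in \eqref{INDEX} for all large $j$. Hence every primitive block ends up in a kept block, and each kept block is a finite sum of primitive ones.

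Put $L_{j_0}:=1$ and $L_{j+1}:=R(1-f_j)L_j$, and assign the \emph{time} $nL_j$ to $B_{j,n}$. The times of the kept blocks increase along $I$, by the choice of $j_0$. Follow \eqref{INDEX} downwards from a kept block of a large level $J$. The indices start above $N_J$ and at least double at each step. Therefore
\begin{equation}\label{TIME}
\frac{\text{time of any primitive summand}}{\text{time of the kept block}}=1+O(N_J^{-1/4}),\qquad J\to\infty .
\end{equation}

Next we place the primitive blocks on a Poisson process. Give those of level $j_0$ the arrival times of an independent Poisson process of rate one. At level $j+1$, generate the gaps between new indices as $\lceil E_{j,l}/a_j\rceil$, where $a_j:=-\log(1-f_j)$ and the $E_{j,l}$ are independent standard exponential variables. Give the $i$-th new block the \emph{arrival time} $L_{j+1}f_j^{-1}\sum_{l\leqslant i}E_{j,l}$.

For each fixed level, the ratio of arrival time to time tends to one, by the law of large numbers. For large levels this holds uniformly. Indeed, if the $i$-th new index is $n$, then
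\[
0\leqslant n-a_j^{-1}\sum_{l\leqslant i}E_{j,l}\leqslant N_{j+1}+i\leqslant N_{j+1}+f_jn+\Theta n^{3/4}.
\]
Here $a_j/f_j\to1$, and by \eqref{SLOW} all new indices exceed $N_{j+1}^2$ once $j$ is large.

The primitive blocks with their arrival times form a homogeneous marked Poisson process with intensity
\[
\Pi:=\rho_{j_0}+\sum_{j\geqslant j_0}\frac{f_j}{L_{j+1}}\,\phi_j .
\]
By \eqref{EXACT}, (ii), (i) and \eqref{KAC},
\[
\chi:=\int|z|\,\Pi(dz)=\lim_{j\to\infty}\frac1{L_j}\int|z|\,\rho_j(dz)<\infty,
\]
since $L_j/R^j$ is bounded below. Write each primitive block as a word by a fixed measurable rule, and concatenate the words in order of arrival. This gives a regenerative process $\tilde W$. The number of its terms that have arrived by time $s$ is asymptotic to $\chi s$.

Let $w$ be any sequence listing the kept blocks in the order of $I$, with arbitrary order inside the blocks. The sequences $w$ and $\tilde W$ have the same terms. By \eqref{TIME} and the preceding estimates, the ratio between the arrival time of a term and the time of its kept block tends to one. So the number of terms in kept blocks with time at most $s$ is also asymptotic to $\chi s$. The positions of a term in $w$ and in $\tilde W$ are therefore both asymptotic to $\chi$ times its arrival time. Thus $w\sim\tilde W$ almost surely.

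\step{Step 7. Conclusion.}
Let $W'$ have law $\P(\,\cdot\,|\,\Omega_0)$. Use its contents $(\bar Y_n^{(j)})_I$ as the kept blocks, and draw the rest of the construction of Step~6 from its conditional law given the kept blocks. By (b), the law of the resulting construction is absolutely continuous with respect to that in Step~6. By (a), we obtain a process $\tilde W'$ with $(W'_n)_{n\geqslant1}\sim\tilde W'$ almost surely, whose sequence of cycles has a law absolutely continuous with respect to the i.i.d.\ law.

The shift-coupling theorem \cite{AT} states that two random sequences in a standard Borel space, whose laws agree on the shift-invariant events, can be coupled so that they coincide after finitely many initial terms are deleted from each. By ergodicity it applies to $(W_n)_{n\geqslant1}$ and $(W'_n)_{n\geqslant1}$. It also applies to the cycles of $\tilde W'$ and the i.i.d.\ cycles of $\tilde W$. Gluing the three couplings gives $(W_n)_{n\geqslant 1}\sim(W'_n)_{n\geqslant 1}\sim\tilde W'\sim\tilde W$.
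\end{proof}

For high values, dependence across a finite gap does no harm.

\begin{thm}\label{ORDER}
Let $\{X_n\}$ be a stationary ergodic real sequence with $\beta(m)<1$ for some $m$. On an extension of the probability space there are a regenerative process $\{\tilde X_n\}$ and a random $c>0$ such that, almost surely, for every $\varepsilon\in(0,1)$ and all sufficiently large $n$,
\begin{equation}\label{SANDWICH}
\tilde M^{(q)}_{\lfloor(1-\varepsilon)n\rfloor}\leqslant M_n^{(q)}\leqslant\tilde M^{(q)}_{\lfloor(1+\varepsilon)n\rfloor}\qquad\text{for all}\quad1\leqslant q\leqslant cn.
\end{equation}
Moreover, if $2(m-1)\P(X_0>u)<1-\beta(m)$ and $\P(X_0>u)>0$, then $\tilde X$ can be chosen so that also $(\max\{X_n,u\})_{n\geqslant1}\sim\tilde X$ almost surely.
\end{thm}

\begin{proof}
Let $x^*$ be the right endpoint of the law of $X_0$. If $x^*$ is not an atom, a level $u$ as in the statement exists. If it is an atom and no such $u$ exists, $\tilde X_n\equiv x^*$ satisfies \eqref{SANDWICH} by the ergodic theorem. So we may fix such a $u$. Put $W_n:=\max\{X_n,u\}$.

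Replacing $W_1,\ldots,W_{m-1}$ by $u$ changes the joint law of the past and the future of $W$ by at most $(m-1)\P(X_0>u)$ in total variation. The same is true of the product law. Hence
\[
\beta_W(1)\leqslant\beta(m)+2(m-1)\P(X_0>u)<1.
\]
Let $\tilde X$ be the process given by Theorem~\ref{MAIN}. Its cycles are i.i.d.\ and all but finitely many of its terms are terms of $W$. So it never exceeds $x^*$, and it avoids $x^*$ unless $x^*$ is an atom. If $x^*$ is an atom, both sequences equal $x^*$ with the same positive frequency, and \eqref{SANDWICH} follows.

Otherwise choose a rational $v\in(u,x^*)$ above all the unmatched terms of $W$ and $\tilde X$. Let $V_n(x)$ and $\tilde V_n(x)$ count the exceedances of $x$ by $X$ and by $\tilde X$ up to time $n$. Since $\pi(n)/n\to1$, for all large $n$,
\[
\tilde V_{\lfloor(1-\varepsilon)n\rfloor}(x)\leqslant V_n(x)\leqslant\tilde V_{\lfloor(1+\varepsilon)n\rfloor}(x)\qquad\text{for all }x\geqslant v.
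\]
Let $c$ be half the mass that the law of $X_0$ gives to $(v,\infty)$. By the ergodic theorem, $M_n^{(q)}>v$ for all $q\leqslant cn$ when $n$ is large. As $M_n^{(q)}>x$ is equivalent to $V_n(x)\geqslant q$, \eqref{SANDWICH} follows.
\end{proof}

\begin{cor}\label{COR}
Under the assumptions of Theorem~\ref{ORDER}, let $\mu$, $G$ and $\gamma_{q,k}$ be defined from the cycles of $\tilde X$. Fix $q\geqslant1$.
\begin{enumerate}
\item[a)] $\P\big(M_n^{(i)}=\tilde M_n^{(i)}\text{ for all }i\leqslant q\big)\to1$. In particular, \eqref{FORMULA} holds with $M_n^{(q)}$ in place of $\tilde M_n^{(q)}$.
\item[b)] Let $\psi_q(t,x)$ be the probability that a Poisson$(t/\mu)$ number of independent cycles contain at least $q$ values above $x$. For every nondecreasing sequence $\{u_n\}$,
\[
\P\big(M_n^{(q)}>u_n\text{ infinitely often}\big)=
\begin{cases}0&\text{if }\sum_n\psi_q(n,u_n)/n<\infty,\\ 1&\text{otherwise.}\end{cases}
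\]
\end{enumerate}
\end{cor}

\begin{proof}
a) Put $k_\pm:=\lfloor(1\pm2\varepsilon)n/\mu\rfloor$ with $\varepsilon<1/2$. By \eqref{SANDWICH} and the law of large numbers, both $M_n^{(i)}$ and $\tilde M_n^{(i)}$ eventually lie between the $i$-th largest values of the first $k_-$ and of the first $k_+$ cycles. These bounds agree for all $i\leqslant q$ if the $q$ cycles with the largest maxima among the first $k_+$ (with ties broken at random) are among the first $k_-$. By exchangeability this fails with probability at most $q(k_+-k_-)/k_+\leqslant4q\varepsilon+o(1)$. Let $\varepsilon\to0$ and apply Theorem~\ref{OLD}.

b) Attach the cycles to an independent Poisson process of rate $1/\mu$. Let $\hat M_t^{(q)}$ be the $q$-th largest value that has arrived by time $t$. Then $\hat M_{n/2}^{(q)}\leqslant M_n^{(q)}\leqslant\hat M_{2n}^{(q)}$ eventually. Any $q$ exceedances come from at most $q$ cycles, and the arrival times are conditionally uniform. Hence
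\[
\psi_q(t,x)\leqslant\psi_q(at,x)\leqslant a^q\psi_q(t,x),\qquad a\geqslant1.
\]
The series therefore converges if and only if $\sum_k\psi_q(2^k,u_{2^k})$ does. If it converges, apply the first Borel--Cantelli lemma to the events $\{\hat M^{(q)}_{2^{k+2}}>u_{2^k}\}$. If it diverges, apply the second lemma to the independent events that at least $q$ values above $u_{2^k}$ arrive during $(2^{k-2},2^{k-1}]$.
\end{proof}

\begin{rmk}
\begin{enumerate}
\item[a)] Theorem~\ref{MAIN} uses no order on the state space. Let $\{X_n\}$ be stationary and ergodic in a standard Borel space, and let $A$ be a Borel set with $2(m-1)\P(X_0\in A)<1-\beta(m)$. The first estimate in the proof of Theorem~\ref{ORDER} shows that Theorem~\ref{MAIN} applies once the values outside $A$ are replaced by a blank. Thus one regenerative process describes all the visits to $A$, for instance the joint extremes of a random vector.
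\item[b)] The cycle law is not unique, and the construction gives no closed formula for it. We claim no rate for the convergence $\pi(n)/n\to1$.
\end{enumerate}
\end{rmk}

\section{Examples}\label{EXAMPLES}

The first two examples apply the results to processes not covered by Theorem~\ref{OLD}. The last two concern the assumptions.

\subsection{Harris chains with a multi-step minorization}

Let $\{X_n\}$ be a stationary positive Harris recurrent chain, possibly periodic. For some $m\geqslant1$, $\varepsilon>0$, a probability measure $\lambda$ and a set $A$ of positive stationary measure, we have $\P(X_m\in\cdot\,|\,X_0=x)\geqslant\varepsilon\lambda$ for $x\in A$. The usual splitting gives independent cycles when $m=1$, but only one-dependent cycles in general. The minorization implies that $\lambda$ is absolutely continuous with respect to the stationary law. So the law of $(X_0,X_m)$ is not singular with respect to the product of its marginals, and $\beta(m)<1$ by the Markov property. Theorem~\ref{ORDER} therefore approximates the order statistics of any real function of the chain by those of independent cycles.

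\subsection{Lindley process with dependent steps}

Let $\{Z_n\}$ be stationary and absolutely regular, with $\E|Z_0|<\infty$ and $\E Z_0<0$. Let $\{X_n\}$ be the stationary solution of $X_{n+1}=\max\{X_n+Z_n,0\}$. Its zeros need not be regeneration times. The solution restarted from $0$ at time $m$ agrees with $X$ from the next zero of $X$ onwards. Since $X$ returns to zero almost surely,
\[
\beta_X(2m)\leqslant\beta_Z(m)+2\P(X_k>0\text{ for }m\leqslant k\leqslant2m)\to0.
\]
Hence \eqref{SANDWICH} and Corollary~\ref{COR} hold for the largest waiting times, whatever the tail and the mixing rate of the steps.

\subsection{The condition $\beta(1)<1$ cannot be replaced by $\beta(2)=0$}

Let $\{U_n\}$ be i.i.d.\ uniform on $[0,1]$ and put $W_n:=(U_n,U_{n+1})$. This sequence is one-dependent. Suppose that $W\sim\tilde W$ almost surely, with $\tilde W$ regenerative. Two independent cycles can share a coordinate value only if it belongs to the countable set of values that occur in a cycle with positive probability. The $U_n$ avoid this set almost surely. So, for all large $n$, the terms $W_n$ and $W_{n+1}$ lie in the same cycle. This is impossible, since cycles are finite. Thus the hypothesis of Theorem~\ref{MAIN} cannot be weakened in this way, and the low values have to be removed in Theorem~\ref{ORDER}.

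\subsection{Strong mixing is not enough}

Let $(\xi_{n,k})_{n\in\mathbb{Z}}$, $k\geqslant1$, be independent stationary chains on $\{0,1\}$, each changing its state with probability $1/4$. Put $X_n:=\sum_k2^{-k}\xi_{n,k}$. This is a reversible Markov chain with uniform marginals. Expansion in the Walsh basis shows that its maximal correlation at lag $m$ is $2^{-m}$, so it is strongly mixing at an exponential rate. Almost surely, for all $s\ne t$, the binary digits of $X_s$ and $X_t$ agree with limiting frequency $(1+2^{-|s-t|})/2>1/2$.

Suppose that \eqref{SANDWICH} holds for $q=1$ with some regenerative process. The proof of Corollary~\ref{COR}a) gives $\P(M_n=\tilde M_n)\to1$. Since $M_n<1$ and $M_n\to1$, with positive probability the maxima $\zeta_i,\zeta_{i'}$ of two different cycles equal $X_s,X_t$ for some $s\ne t$. The singular part of the law of $\zeta$ is carried by a Lebesgue null set $D$, which all the $X_n$ avoid almost surely. On $\{\zeta_i,\zeta_{i'}\notin D\}$ the pair $(\zeta_i,\zeta_{i'})$ has an absolutely continuous law, so its digits agree with frequency $1/2$. This is a contradiction. Hence Theorem~\ref{ORDER} fails under strong mixing, even for the maximum.

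\end{document}
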